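\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\SetKwInput{KwInput}{Input}
\SetKwInput{KwCert}{Certificate}
\SetKwComment{Comment}{$\triangleright$\ }{}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\A}{\bs{A}}
\newcommand{\B}{\bs{B}}
\newcommand{\I}{\bs{I}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Verified Linear Programming: Quadratic Hardness from Satisfiability and
Subquadratic Randomized Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Verified Linear Programming: Hardness and Randomized Certificates}
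\institute{}
\maketitle

\begin{abstract}
    Exact linear programming (LP) solvers and SMT solvers justify their answers with rational primal, dual, or Farkas vectors.
    For an input of $S$ bits in sparse form, such a certificate can be checked in $\Ot(S^2)$ bit operations.
    In this paper, we ask whether the quadratic cost can be avoided.
    We reduce the satisfiability of a CNF formula or branching program of subexponential size on $\nu$ variables to an LP of size $2^{\nu/2+o(\nu)}$ with coefficients in $\{0,\pm1\}$.
    Under the Strong Exponential Time Hypothesis, exact LP feasibility therefore cannot be decided in time $O(S^{2-\varepsilon})$ for any $\varepsilon>0$.
    Under the nondeterministic version of the hypothesis, no certificate format can be checked deterministically in that time, so the exponent attained by Farkas certificates is optimal.
    We then show, with no hypothesis, that a verifier allowed a small probability of error does better.
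    Every correct verdict on a rational LP has a non-interactive certificate that is checked in randomized time $\Ot(S^{7/4})$.
    If the verifier may also send the solver one random challenge, $\Ot(S)$ time suffices.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear programming (LP) is one of the main engines of automated reasoning.
SMT solvers use it to decide linear arithmetic~\cite{dutertre}, and proofs for integer programs are assembled from LP bounds~\cite{vipr}.
These applications need exact answers, while the fastest solvers compute in floating point.
The accepted remedy is to leave the solver untrusted and to validate its answer in rational arithmetic.

Validation has a cost of its own.
If the nonzero data of an LP occupy $S$ bits, a basic solution can have order $S$ coordinates with order $S$ bits each.
Even reading the usual certificate then takes quadratic time, however quickly the solver found the basis.
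It is natural to ask whether a better certificate format would remove this cost, or whether it is inherent in exactness.
We show that the answer depends on whether the verifier may use randomness.

\paragraph{\textbf{Related Work}}
Rational validation of a floating-point basis was studied in~\cite{dhiflaoui} and underlies both precision boosting~\cite{qsoptex} and iterative refinement~\cite{oracles,eifler}.
Our starting point is the work of Casablanca, Sidaway, Soudjani, and Zuliani~\cite{source}.
They analyze when a floating-point simplex method reaches the exact basis, and they propose stopping once exactly validated bounds differ by at most $\delta$.
Their procedure still validates in rational arithmetic, and that step is the subject of this paper.
Directed rounding~\cite{neumaier} gives cheap safe bounds for many instances, but does not decide exact feasibility in general.

Known hardness results for sparse linear problems relate them to one another~\cite{dkz} or to conjectures about linear algebra~\cite{bafna}.
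We know of no superlinear lower bound for LP based on the Strong Exponential Time Hypothesis (SETH).
Duality is an obstacle to such a bound: Carmosino et al.~\cite{nseth} showed that, under their nondeterministic hypothesis NSETH, deterministic reductions cannot give one for problems such as maximum flow, whose positive and negative answers both have certificates checkable in nearly linear time.
The result closest to our lower bounds is due to Williams~\cite{williams}, who proved under NSETH that deterministic identity testing for univariate arithmetic circuits needs essentially quadratic time.
His circuits multiply computed quantities, which linear constraints cannot do.
Our reduction passes instead through a cycle problem in a sparse graph; such problems were related to clique and Max-3-SAT hypotheses in~\cite{lvw}.
It uses the convexity device of Behrend~\cite{behrend}, in the form by which Strassen~\cite{strassen} and Vrana and Christandl~\cite{vrana} extract diagonal tensors from matrix products.

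On the positive side, checking a basis is in uniform NC, so the protocol of Goldwasser, Kalai, and Rothblum~\cite{gkr} gives a nearly linear-time verifier with polylogarithmically many rounds.
Short non-interactive proofs exist in the random oracle model if soundness is required only against bounded provers~\cite{micali}.
Specialized protocols certify ranks, determinants, and Krylov sequences~\cite{kns,dk,dkt}.
From these we borrow the random prime, the nonsingularity challenge, and the use of checkpoints.
We know of no earlier certificate for general LP that is non-interactive, unconditionally sound, and checkable in time $O(S^{2-\varepsilon})$.

\paragraph{\textbf{Contributions}}
First, we encode satisfiability on $\nu$ variables in an LP of size $2^{\nu/2+o(\nu)}$ (Theorem~\ref{thm:reduction}).
The reduction is deterministic and applies to all branching programs of size $2^{o(\nu)}$.
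It gives essentially quadratic lower bounds for exact LP solving under SETH and for deterministic verification under NSETH, also when a fixed optimality gap $\delta$ is allowed.
The bound for solving extends to exact two-commodity flow.
Second, we show that a floating-point solution with $O(\log S)$-bit significands, together with one exact rational number, can be verified in time $\Ot(S)$ using one challenge.
Finally, we remove the interaction at a cost of $\Ot(S^{7/4})$.
Table~\ref{tab:summary} collects the results.
The lower bounds concern bit complexity and exact feasibility.
They say nothing about unit-cost arithmetic or about solutions that may violate the constraints by a tolerance.

\begin{table}[t]
    \centering
    \caption{Time needed for an LP of size $S$. The lower bounds hold for every $\varepsilon>0$. The upper bounds need no hypothesis.}
    \label{tab:summary}
    \setlength{\tabcolsep}{5pt}
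    \begin{tabular}{lll}
        \toprule
        \textbf{Task}              & \textbf{Time}                         & \textbf{Reference}               \\
        \midrule
        Exact solving              & not $O(S^{2-\varepsilon})$ under SETH  & Theorem~\ref{thm:solving}        \\
        Deterministic verification & $\Ot(S^2)$                            & classical                        \\
                                   & not $O(S^{2-\varepsilon})$ under NSETH & Theorem~\ref{thm:deterministic}  \\
        Randomized verification    & $\Ot(S^{7/4})$                        & Theorem~\ref{thm:static}         \\
        One-challenge verification & $\Ot(S)$                              & Theorem~\ref{thm:challenge}      \\
        \bottomrule
    \end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{\textbf{Notation}}
Matrices and vectors are set in bold, and inequalities between vectors hold entry by entry.
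We write $[Q]\coloneqq\{0,\dots,Q-1\}$, and $\F_p$ is the field with $p$ elements.
Logarithms are binary, and $\Ot$ hides polylogarithmic factors.
Time is measured on a random access machine with words of logarithmic length.
We use quasi-linear algorithms for integer and polynomial arithmetic.

\subsection{Linear Programs and Their Size}

An LP in standard form is
\begin{equation}
    \label{eq:lp}
    \min\{\bs{c}^T\x \mid \A\x=\bs{b},\ \x\ge\bs{0}\},
\end{equation}
with rational data. No rank assumption is made.
The length of an integer $a$ is $\lceil\log(1+|a|)\rceil$, and the length of a fraction is the sum of those of its numerator and denominator.
The \emph{size} of a matrix, linear system, or LP is its number of rows and columns plus the total length of its nonzero entries.
Storing the positions of these entries costs only a further logarithmic factor.

The $1$-norm of an integer vector $\bs{a}$ is at most $\prod_j(1+|a_j|)$.
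Hence all minors of an integer matrix of size at most $S$ are at most $2^S$ in absolute value.
If $\B$ is nonsingular and $[\B\ \ \bs{b}]$ is such a matrix, Cramer's rule gives
\begin{equation}
    \label{eq:cramer}
    \B^{-1}\bs{b}=\bs{v}/D,\qquad D\coloneqq|\det\B|\le2^S,\qquad \bs{v}\text{ integral},\quad \|\bs{v}\|_\infty\le2^S .
\end{equation}

\begin{lemma}[Normal form]
    \label{lm:normal}
    A rational system of linear equations and weak inequalities of size $S$ can be converted in time $\Ot(S)$ into a system $\A\x=\bs{b}$, $\x\ge\bs{0}$ of size $O(S)$ with all entries in $\{0,\pm1\}$.
    Each old variable is the difference of two new ones, and this maps the new solution set onto the old one.
\end{lemma}
\begin{proof}
    Attach the constants to a new variable that is fixed to $1$.
    Replace each term $(a/a')z$ by a fresh variable $z'$ subject to $a'z'=az$.
    Form each of these two products by doubling and adding, with $O(1)$ fresh variables and equations per bit; a variable is doubled by adding a copy of it.
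    Finally, add slack variables and split the free variables.
    \qed
\end{proof}

\subsection{Verdicts and Verifiers}

A \emph{verdict} on an LP of size $S$ is one of the statements \emph{feasible}, \emph{infeasible}, \emph{unbounded}, or \emph{$\delta$-optimal with bounds} $(\omega_L,\omega_U)$.
The last one, modeled on~\cite{source}, says that the optimal value exists and lies in $[\omega_L,\omega_U]$, where the bounds are rationals of length $O(S)$ with $\omega_U-\omega_L\le\delta$.
The exact optimal value has length $O(S)$ by Lemma~\ref{lm:normal} and~\eqref{eq:cramer}, so $\delta=0$ is allowed.

\begin{definition}[Verifiers]
    A verifier reads a claim and a certificate, and accepts or rejects.
    \begin{itemize}
        \item A \textbf{deterministic} verifier accepts every true claim with some certificate, and never accepts a false claim.
        \item A \textbf{randomized} verifier accepts every true claim with some certificate with probability $1$. It accepts a false claim with probability at most $1/4$, whatever the certificate.
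        \item A \textbf{one-challenge} verifier reads the certificate, announces its random choices to a prover, and reads one reply. The same two conditions hold, for some prover and for every prover respectively.
    \end{itemize}
    The running time includes reading all messages, and so bounds their length.
\end{definition}

The prover's computational power is unrestricted.
Repeating the check $t$ times independently reduces the error to $4^{-t}$.

A \emph{sign claim} of size $S\ge2$ consists of an integer matrix $[\B\ \ \bs{b}]$ of size at most $S$, with $\B$ square of order $m$, and a vector $\bs{\sigma}\in\{-1,0,1\}^m$.
It says that $\B$ is nonsingular and $\sgn(\B^{-1}\bs{b})=\bs{\sigma}$.

\begin{lemma}[Reduction to sign claims]
    \label{lm:signs}
    If sign claims have a verifier with running time $\Ot(S^\gamma)$, where $\gamma\ge1$, then verdicts have a verifier of the same kind with running time $\Ot(S^\gamma)$.
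\end{lemma}
\begin{proof}
    By Farkas' lemma and duality, each verdict is equivalent to the feasibility of a system of size $O(S)$.
    For the last three verdicts, these systems are
    \begin{gather*}
        \A^T\y\le\bs{0},\quad \bs{b}^T\y=1;\\
        \A\x=\bs{b},\quad \A\bs{d}=\bs{0},\quad \bs{c}^T\bs{d}=-1,\quad \x,\bs{d}\ge\bs{0};\\
        \A\x=\bs{b},\quad \x\ge\bs{0},\quad \A^T\y\le\bs{c},\quad \bs{c}^T\x\le\omega_U,\quad \bs{b}^T\y\ge\omega_L .
    \end{gather*}
    Put the relevant system into the form of Lemma~\ref{lm:normal}.
    If it is feasible, it has a solution supported on linearly independent columns, and unit vectors complete these columns to a nonsingular matrix $\B$.
    The certificate names the columns and the unit vectors.
    It then certifies the sign claim with $\sigma_j=1$ on the former and $\sigma_j=0$ on the latter.
    Conversely, any true sign claim of this form exhibits a feasible point.
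    \qed
\end{proof}

The classical certificate lists this feasible point as $\bs{v}/D$.
By~\eqref{eq:cramer}, substituting it into the constraints takes deterministic time $\Ot(S^2)$.

\subsection{Satisfiability Hypotheses}

SETH~\cite{seth} states that for every $\varepsilon>0$ there is a $k$ such that no algorithm, even a randomized one, decides the satisfiability of $k$-CNF formulas on $\nu$ variables in time $O(2^{(1-\varepsilon)\nu})$.
NSETH~\cite{nseth} states that for every $\varepsilon>0$ there is a $k$ such that unsatisfiability of these formulas has no deterministic verifier with that running time.

A \emph{branching program} on $\nu$ Boolean variables has a finite set of states, an initial state, a set of accepting states, and $\ell\ge1$ steps.
Step $l$ reads one prescribed variable and updates the state by a prescribed function of the state and the value read.
The \emph{size} of the program is the larger of $\ell$ and the number of states.
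The program is satisfiable if some assignment leads to an accepting state.

A CNF formula is evaluated with three states and one step per literal, so for fixed $k$ a $k$-CNF formula without repeated clauses gives a program of size $\nu^{O(1)}$.
Programs of size $2^{o(\nu)}$ are far more expressive, and a fast algorithm for them would be a stronger conclusion than the failure of SETH~\cite{ahvw}.
We state our results in this stronger form.

\section{Encoding Satisfiability in a Sparse Linear Program}
\label{sec:hardness}

Fix a branching program of size at most $s$, where $2\le s\le2^\nu$.
In this section, $\Lambda$ denotes a bound of the form
\begin{equation*}
    \Lambda=2^{\nu/2+O(\sqrt{\nu\log s})}.
\end{equation*}
Such a bound absorbs all factors polynomial in $\nu$ and $s$.
The reduction has three steps.
We place the satisfying assignments on the diagonal of a path-counting matrix, record that diagonal in the denominator of one rational number, and let an LP test this number for integrality.

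\subsection{From Assignments to Paths}

A vertex of a graph of size $\Lambda$ can store only about half of an assignment.
We therefore view an assignment as a position $\bs{\xi}$ and a velocity $\bs{\eta}$, and store only the moving point $\bs{\xi}+l\bs{\eta}$.
When one coordinate moves, the corresponding edge reveals that coordinate of both vectors.
A counter forces the velocity to stay constant.

\begin{lemma}[Returning paths]
    \label{lm:paths}
    In time $\Lambda$ one can construct a directed acyclic graph with $N$ distinguished sources and $N$ distinguished targets such that the number $P_{i,j}$ of paths from source $j$ to target $i$ has the following properties.
    We have $P_{j,j}\le N$ for all $j$, and the program is unsatisfiable if and only if $P_{j,j}=0$ for all $j$.
\end{lemma}
\begin{proof}
    Let $r\coloneqq\lceil\sqrt{\nu/\log s}\,\rceil$, $Q\coloneqq2^{\lceil\nu/(2r)\rceil}$, and $N\coloneqq Q^r\le2^{\nu/2+r}$.
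    After adding unused variables, identify the assignments with the pairs $(\bs{\xi},\bs{\eta})\in[Q]^r\times[Q]^r$.
    The bits of $\xi_i$ and $\eta_i$ form the $i$-th \emph{group} of variables.

    The graph has $(\ell+1)r+1$ layers.
    Each layer contains all triples $(\bs{u},\theta,\gamma)$ in which $\bs{u}\in[(\ell+1)Q]^r$, $\theta$ is a state, and $\gamma$ is an integer with $|\gamma|\le r\ell Q^2$.
    The transitions between consecutive layers are indexed by the pairs $(l,i)$ with $1\le l\le\ell+1$ and $1\le i\le r$, in lexicographic order.
    In transition $(l,i)$, the vertex $(\bs{u},\theta,\gamma)$ has one outgoing edge for each $\eta\in[Q]$ such that
    \begin{equation*}
        \xi'\coloneqq u_i-(l-1)\eta\in[Q].
    \end{equation*}
    The edge changes the triple as follows.
    \begin{itemize}
        \item If $l\le\ell$, it adds $\eta$ to $u_i$ and $\eta^2$ to $\gamma$.
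              If step $l$ of the program reads a variable of group $i$, it also performs that step on $\theta$, taking the value of the variable from $(\xi',\eta)$.
        \item If $l=\ell+1$, it replaces $u_i$ by $\xi'$ and subtracts $\ell\eta^2$ from $\gamma$.
    \end{itemize}
    Edges that would leave the vertex set are omitted.
    For $\bs{\xi}\in[Q]^r$, source $\bs{\xi}$ is the vertex $(\bs{\xi},\theta_0,0)$ of the first layer, where $\theta_0$ is the initial state.
    Target $\bs{\xi}$ is a new vertex with an edge from each vertex $(\bs{\xi},\theta,0)$ of the last layer with $\theta$ accepting.
    Along a path from a source, each $u_i$ is at most $(\ell+1)(Q-1)$ and $|\gamma|\le r\ell Q^2$, so no omitted edge is ever needed.

    A path from source $\bs{\xi}$ to the last layer is determined by its choices $\eta_{l,i}$.
    It ends with $\bs{u}=\bs{\xi}$ exactly when $\sum_{l\le\ell}\eta_{l,i}=\ell\,\eta_{\ell+1,i}$ for every $i$.
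    In that case its final counter is
    \begin{equation*}
        \sum_{i=1}^r\Big(\sum_{l=1}^{\ell}\eta_{l,i}^2-\ell\,\eta_{\ell+1,i}^2\Big)
        =\sum_{i=1}^r\sum_{l=1}^{\ell}(\eta_{l,i}-\eta_{\ell+1,i})^2 .
    \end{equation*}
    Thus it can reach target $\bs{\xi}$ only if $\eta_{l,i}=\eta_i$ for some $\bs{\eta}\in[Q]^r$ and all $l,i$.
    Conversely, these constant choices are admissible for every $\bs{\eta}$, because they give $\xi'=\xi_i$ in every transition $(l,i)$.
    They end with $\bs{u}=\bs{\xi}$ and $\gamma=0$, and they run the program on $(\bs{\xi},\bs{\eta})$.
    Hence $P_{\bs{\xi},\bs{\xi}}$ is the number of $\bs{\eta}$ for which $(\bs{\xi},\bs{\eta})$ is accepted.

    The graph has $O\big(\ell r\cdot(\ell+1)^rN\cdot s\cdot r\ell Q^2\cdot Q\big)$ vertices and edges.
    Both $r\log(\ell+1)$ and $\log Q$ are $O(\sqrt{\nu\log s})$, so it can be listed in time $\Lambda$.
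    \qed
\end{proof}

\subsection{From Paths to One Rational Number}

One pass through the graph applies the matrix $(P_{i,j})$ to one vector.
With exact arithmetic, a single pass is enough to detect a nonzero diagonal entry.

\begin{lemma}[Diagonal detection]
    \label{lm:number}
    In time $\Lambda$ one can construct primes $p_1,\dots,p_N$ of total length at most $\Lambda$, with product $\Pi$, and a nonsingular lower triangular integer system of size at most $\Lambda$ with the following properties.
    Its solution is nonnegative, and the last coordinate $F$ satisfies $\Pi F\in\Z$.
    The program is unsatisfiable if and only if $F\in\Z$.
\end{lemma}
\begin{proof}
    Let $p_j$ be the $(N+j)$-th prime.
    Then $N<p_j=O(N\log N)$, and a sieve finds these primes in time $\Ot(N)$.
    Introduce a variable $z_v$ for each vertex of the graph, in topological order.
    If $v$ is source $j$, impose $p_jz_v=1$.
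    Otherwise let $z_v$ be the sum of the variables of its in-neighbors, an empty sum being zero.
    If $v$ is target $i$, also introduce $f_i$ with $p_if_i=z_v$.
    Finally, impose $F_0=\sum_if_i$ and $F_j=p_jF_{j-1}$ for $1\le j\le N$.
    This system is triangular, has size at most $\Lambda$, and has a nonnegative solution with
    \begin{equation*}
        F\coloneqq F_N=\sum_{i\ne j}P_{i,j}\frac{\Pi}{p_ip_j}+\sum_jP_{j,j}\frac{\Pi}{p_j^2}.
    \end{equation*}
    In particular, $\Pi F\in\Z$.
    The first sum is an integer, so $F\in\Z$ if the diagonal vanishes.
    If $P_{j,j}\ne0$, then $0<P_{j,j}<p_j$.
    The $j$-th term of the second sum then has reduced denominator $p_j$, whereas no other term has a reduced denominator divisible by $p_j$.
    Hence $F\notin\Z$.
    \qed
\end{proof}

\subsection{Testing Integrality with Linear Constraints}

Integrality is not a convex condition.
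However, $F$ is already fixed by equations, and an objective function can force an LP to evaluate a nonconvex function at a fixed argument.
We use the tent map $T(w)\coloneqq\min(2w,2-2w)$, which is $2$-Lipschitz on $\R$.

\begin{lemma}[Folding]
    \label{lm:folding}
    Fix $w_0\in[0,1]$ and an integer $H\ge1$. The LP
    \begin{equation}
        \label{eq:folding}
        \max\Big\{\sum_{i=1}^H5^{H-i}w_i \;\Big|\; w_i\le2w_{i-1},\ w_i\le2-2w_{i-1}\ \ (1\le i\le H)\Big\}
    \end{equation}
    has a unique optimal solution, and in it $w_H=\dist(2^Hw_0,2\Z)$.
\end{lemma}
\begin{proof}
    The point $w^\star_i\coloneqq T^i(w_0)$ is feasible.
    For any feasible point, let $t_i\coloneqq T(w_{i-1})-w_i\ge0$.
    By induction, $|w_i-w_i^\star|\le\sum_{j\le i}2^{i-j}t_j$, and consequently
    \begin{equation*}
        w_i-w_i^\star\le-t_i+2|w_{i-1}-w_{i-1}^\star|\le-t_i+\sum_{j<i}2^{i-j}t_j .
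    \end{equation*}
    Since $\sum_{k\ge1}(2/5)^k=2/3$, it follows that
    \begin{equation*}
        \sum_{i}5^{H-i}(w_i-w_i^\star)\le-\frac13\sum_j5^{H-j}t_j .
    \end{equation*}
    So $\bs{w}^\star$ is the unique optimum.
    The formula for $w^\star_H$ follows from $w_0=\dist(w_0,2\Z)$ and the identity $T(\dist(w,2\Z))=\dist(2w,2\Z)$.
    \qed
\end{proof}

\begin{theorem}[Reduction]
    \label{thm:reduction}
    Given a branching program on $\nu$ variables of size at most $s$, where $2\le s\le2^\nu$, one can construct in deterministic time $2^{\nu/2+O(\sqrt{\nu\log s})}$ a feasible system $\A\x=\bs{b}$, $\x\ge\bs{0}$ with all entries in $\{0,\pm1\}$ and the following property.
    The coordinate $x_1$ has the same integer value $\omega\ge0$ at all feasible points, and $\omega=0$ if and only if the program is unsatisfiable.
\end{theorem}
\begin{proof}
    Start with the system of Lemma~\ref{lm:number}, and let $H-1$ be its size.
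    By~\eqref{eq:cramer}, $0\le F\le2^{H-1}$.
    Add the following constraints, in new free variables:
    \begin{enumerate}
        \item a chain of $H-1$ halvings that defines $w_0=F/2^{H-1}$;
        \item the $2H$ inequalities of~\eqref{eq:folding};
        \item $o_0=0$ and $o_i=5o_{i-1}+w_i$ for $1\le i\le H$;
        \item a chain of $N$ multiplications by $p_1,\dots,p_N$ that defines $\Omega=\Pi w_H$.
    \end{enumerate}
    The LP that maximizes $o_H$ under these constraints has size at most $\Lambda$.
    By Lemma~\ref{lm:folding}, it has a unique optimum, at which $\Omega$ equals
    \begin{equation*}
        \omega\coloneqq\Pi\dist(2F,2\Z)=2\Pi\dist(F,\Z).
    \end{equation*}
    By Lemma~\ref{lm:number}, $\omega$ is a nonnegative integer that vanishes exactly when the program is unsatisfiable.

    Write this LP as $\max\{\bs{h}^T\bs{z}\mid\bs{G}\bs{z}\le\bs{g}\}$.
    By duality, the system
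    \begin{equation*}
        \bs{G}\bs{z}\le\bs{g},\qquad\bs{G}^T\y=\bs{h},\qquad\y\ge\bs{0},\qquad\bs{h}^T\bs{z}=\bs{g}^T\y
    \end{equation*}
    is feasible, and $\bs{z}$ is the optimum in each of its solutions.
    Its size is larger by only a constant factor.
    Apply Lemma~\ref{lm:normal}, and add a nonnegative variable $x_1$ with the equation $x_1=\Omega$.
    \qed
\end{proof}

\subsection{Lower Bounds for Solving and Verifying}

\begin{theorem}[Hardness of solving]
    \label{thm:solving}
    Fix $0<\varepsilon<1$ and $\delta\ge0$.
    Suppose that one of the following tasks can be performed in time $O(S^{2-\varepsilon})$ on inputs of size $S$:
    \begin{enumerate}
        \item deciding the feasibility of an LP~\eqref{eq:lp} with entries in $\{0,\pm1\}$;
        \item finding a true $\delta$-optimal verdict for such an LP, given that it is feasible and bounded;
        \item computing exactly the last coordinate of the solution of a nonsingular lower triangular integer system.
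    \end{enumerate}
    Then satisfiability of branching programs of size $2^{o(\nu)}$ can be decided in time $2^{(1-\varepsilon/2+o(1))\nu}$, with randomness only if the assumed algorithm uses it.
    In particular, SETH is false.
\end{theorem}
\begin{proof}
    For these programs $\Lambda=2^{\nu/2+o(\nu)}$.
    For the first task, add the equation $x_1=0$ to the system of Theorem~\ref{thm:reduction}.
    For the second, minimize the sum of $\lfloor\delta\rfloor+1$ copies of $x_1$ over that system.
    The optimum is $0$ if the program is unsatisfiable and exceeds $\delta$ otherwise.
    Hence the reported interval contains $0$ exactly in the first case.
    For the third task, compute $F$ in Lemma~\ref{lm:number} and test it for integrality.
    \qed
\end{proof}

\begin{theorem}[Hardness of deterministic verification]
    \label{thm:deterministic}
    Fix $0<\varepsilon<1$ and $\delta\ge0$.
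    Suppose that a deterministic verifier with running time $O(S^{2-\varepsilon})$ exists for one of the following:
    \begin{enumerate}
        \item any one of the four kinds of verdict, on LPs with entries in $\{0,\pm1\}$;
        \item the claim $\B^{-1}\bs{b}\ge\bs{0}$, for integer data with $\B$ nonsingular and triangular.
    \end{enumerate}
    Then unsatisfiability of branching programs of size $2^{o(\nu)}$ has a deterministic verifier with running time $2^{(1-\varepsilon/2+o(1))\nu}$.
    In particular, NSETH is false.
    For $\delta$-optimality, it suffices that the verifier accepts no false verdict and accepts some verdict for each feasible bounded LP.
\end{theorem}
\begin{proof}
    Take the system of Theorem~\ref{thm:reduction}, and let $x'\ge0$ be a new variable.
    Each of the following is equivalent to unsatisfiability of the program:
    the system is feasible after adding $x_1=0$;
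    it is infeasible after adding $x_1-x'=1$;
    the objective $-x'$ is unbounded after adding $x_1=0$.
    For $\delta$-optimality, use the objective from the preceding proof and require a certified interval that contains $0$.

    For the second item, the certificate of unsatisfiability starts with an integer $F^\star$ of length at most $\Lambda$.
    Append the equations $t=F-F^\star$ and $t'=F^\star-F$ to the system of Lemma~\ref{lm:number}.
    The result is triangular, and its solution is nonnegative exactly when $F=F^\star$.
    Such an integer $F^\star$ exists exactly when the program is unsatisfiable.
    \qed
\end{proof}

\begin{remark}
    The second item is the primal feasibility test used to validate a floating-point basis in~\cite{qsoptex,source}.
    Under NSETH, its deterministic cost is essentially quadratic even when the basis needs no factorization.
    Also, both feasibility and infeasibility have deterministic verifiers with running time $\Ot(S^2)$.
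    By the argument of~\cite{nseth}, no deterministic reduction from $k$-SAT can therefore raise the exponent for LP feasibility in Theorem~\ref{thm:solving} above $2$, unless NSETH is false.
\end{remark}

Ding, Kyng, and Zhang~\cite{dkz} prove the following.
Consider an LP feasibility problem of size $S$ with polynomially bounded integer entries which, if feasible, has a solution within a given polynomial bound on the $1$-norm.
In time $\Ot(S)$, it can be converted into a directed two-commodity flow problem, with $\Ot(S)$ edges and polynomially bounded integer capacities, that is feasible exactly when the LP is.

\begin{corollary}[Two-commodity flow]
    Under SETH, there is no $\varepsilon>0$ for which exact feasibility of fractional two-commodity flow, in directed graphs with $E$ edges and polynomially bounded integer capacities, can be decided in time $O(E^{2-\varepsilon})$.
\end{corollary}
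\begin{proof}
    Given an instance of the first task in Theorem~\ref{thm:solving}, replace $\A\x=\bs{b}$ by $\A\x=t_S\bs{b}$, where $t_0=1$ and $2t_i=t_{i-1}$ for $1\le i\le S$.
    Feasibility is unchanged.
    A basic solution of the old system has coordinates at most $2^S$, so it gives a solution of the new one with coordinates at most $1$.
    Now apply~\cite{dkz}.
    \qed
\end{proof}

\section{Floating-Point Certificates with One Challenge}
\label{sec:challenge}

We now turn to randomized verification, where by Lemma~\ref{lm:signs} it suffices to treat sign claims.
Let $\x=\B^{-1}\bs{b}$.
Arithmetic modulo a random prime can test equations about $\x$, but it does not see signs.
We therefore express all the strict inequalities through one equation.
For each $j$ with $\sigma_j\ne0$, the prover supplies a floating-point approximation $\mu_j2^{-e_j}$ of $x_j$.
It also supplies the exact value of the scaled squared error
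\begin{equation}
    \label{eq:checksum}
    \chi\coloneqq\sum_{j:\,\sigma_j\ne0}(2^{e_j}x_j-\mu_j)^2 .
\end{equation}
If $\chi$ is small, every approximation has the correct sign.
Since the coordinates of $\x$ share a denominator, $\chi$ has length $O(S)$, like a single coordinate.

Let $\mathcal{P}$ consist of the first $100S$ primes greater than $10S$.
They are $O(S\log S)$ and can be listed in time $\Ot(S)$.
Algorithm~\ref{alg:verifier} gives the verifier.

\begin{algorithm}[t]
    \caption{One-challenge verifier for sign claims}
    \label{alg:verifier}
    \SetAlgoVlined
    \KwInput{A sign claim $(\B,\bs{b},\bs{\sigma})$ of size $S$}
    \KwCert{A prime $p\in\mathcal{P}$ \newline
        Integers $a,g$ with $1\le g\le2^{4S}$ and $0\le a\le Sg$ \newline
        For each $j$ with $\sigma_j\ne0$, integers $\mu_j,e_j$ with $S\le\sigma_j\mu_j\le2S$ and $-S\le e_j\le2S$}
    Reject unless the certificate has the stated form\;
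    Announce uniformly random $q\in\mathcal{P}$ and $\zeta\in\{1,\dots,10S\}$\;
    Read the reply $\hat{\x}\in\F_q^m$, $\hat{\bs{w}}\in\F_p^m$\;
    Reject unless $\B\hat{\bs{w}}\equiv(1,\zeta,\dots,\zeta^{m-1})^T\pmod p$\label{line:rank}\;
    \If{$q\nmid g$}{
        Reject unless $\B\hat{\x}\equiv\bs{b}\pmod q$\label{line:system}\;
        Reject unless $\hat{x}_j=0$ whenever $\sigma_j=0$\label{line:zeros}\;
        Reject unless $g\sum_{j:\,\sigma_j\ne0}(2^{e_j}\hat{x}_j-\mu_j)^2\equiv a\pmod q$\label{line:checksum}\;
    }
    Accept\;
\end{algorithm}

\begin{lemma}[Completeness]
    \label{lm:complete}
    A true sign claim has a certificate and replies with which Algorithm~\ref{alg:verifier} always accepts.
    Given $\bs{v}$ and $D$ from~\eqref{eq:cramer}, the prover needs expected time $\Ot(S^2)$.
\end{lemma}
\begin{proof}
    Choose $p\in\mathcal{P}$ not dividing $D$, which excludes at most $S$ primes.
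    For $x_j\ne0$, choose $e_j$ with $S\le2^{e_j}|x_j|<2S$, and let $\mu_j$ be an integer nearest to $2^{e_j}x_j$.
    Since $2^{-S}\le|x_j|\le2^S$, both lie in the required ranges, and $\chi\le m/4\le S$.
    Let $g\coloneqq4^SD^2$ and $a\coloneqq g\chi$, which is an integer.

    The reply $\hat{\bs{w}}$ exists because $\B$ is invertible modulo $p$.
    If $q\nmid g$, then $q\nmid D$, and $\hat{\x}\coloneqq D^{-1}\bs{v}\bmod q$ passes the remaining tests.
    The prover performs $O(S)$ operations on integers of length $O(S)$, and one sparse solve over $\F_p$.
    The latter takes expected time $\Ot(S^2)$ by Wiedemann's algorithm~\cite{wiedemann}.
    \qed
\end{proof}

\begin{lemma}[Soundness]
    \label{lm:sound}
    Fix a false sign claim and any certificate.
    With probability at least $3/4$ over $(q,\zeta)$, Algorithm~\ref{alg:verifier} rejects every reply.
\end{lemma}
\begin{proof}
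    We may assume that the certificate has the stated form.
    If $\B$ is singular, some nonzero $\bs{u}\in\F_p^m$ satisfies $\bs{u}^T\B=\bs{0}$ over $\F_p$.
    Line~\ref{line:rank} can then be passed only if $\zeta$ is a root of $\sum_ju_jz^{j-1}$.
    This has probability less than $m/(10S)\le1/10$.

    Now let $\B$ be nonsingular, and write $\x=\bs{v}/D$ as in~\eqref{eq:cramer}.
    Choose $j$ with $\sgn x_j\ne\sigma_j$.
    If $\sigma_j=0$, let $\Psi\coloneqq v_j$.
    Otherwise, $\chi\ge\mu_j^2\ge S^2>a/g$, and we let
    \begin{equation*}
        \Psi\coloneqq4^SD^2(g\chi-a)=g\sum_{i:\,\sigma_i\ne0}(2^{S+e_i}v_i-2^SD\mu_i)^2-4^SD^2a .
    \end{equation*}
    In both cases $\Psi$ is a nonzero integer that is fixed before the challenge.
    Since $\chi\le m(2^{3S}+2S)^2\le2^{9S}$, we have $|\Psi|\le2^{17S}$.

    Suppose that $q\nmid gD$ and that the verifier accepts.
    Line~\ref{line:system} forces $D\hat{\x}\equiv\bs{v}\pmod q$.
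    Line~\ref{line:zeros} in the first case, and line~\ref{line:checksum} in the second, then gives $q\mid\Psi$.
    Thus acceptance always requires $q\mid gD\Psi$.
    As $0<|gD\Psi|\le2^{22S}$, this holds for at most $22S$ of the $100S$ primes in $\mathcal{P}$.
    \qed
\end{proof}

\begin{theorem}[Verification with one challenge]
    \label{thm:challenge}
    Sign claims, and all verdicts on rational LPs, have a one-challenge verifier with running time $\Ot(S)$ and a challenge of $O(\log S)$ bits.
\end{theorem}
\begin{proof}
    The certificate and the reply have $\Ot(S)$ bits.
    After checking their form and reducing the data modulo $p$ and $q$, Algorithm~\ref{alg:verifier} performs $\Ot(S)$ operations on numbers of length $O(\log S)$.
    The powers $2^{e_j}$ are computed modulo $q$ by repeated squaring.
    Now combine Lemmas~\ref{lm:complete}, \ref{lm:sound}, and~\ref{lm:signs}.
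    \qed
\end{proof}

\section{Removing the Interaction}
\label{sec:static}

A stored certificate must be checkable when the solver is no longer available.
Listing the replies to all challenges would restore the quadratic length.
Instead, we give the verifier shorter tables from which it computes the reply itself.
By Lemma~\ref{lm:sound}, these tables need not be trusted.

The first table solves systems modulo the fixed prime $p$.
It is the block Krylov factorization of Eberly, Giesbrecht, Giorgi, Storjohann, and Villard~\cite{eberly}.
Appendix~\ref{app:proofs} contains a full proof of the version we use.

\begin{lemma}[Modular solver]
    \label{lm:solver}
    Let $p$ be a prime with $10S<p\le S^{O(1)}$.
    Let $\B$ be a nonsingular matrix over $\F_p$ whose order and number of nonzero entries are at most $S$.
    In polynomial time one can construct a table of $\Ot(S^{3/2})$ bits with which $\B^{-1}\bs{w}$ can be computed in time $\Ot(S^{3/2})$ for every vector $\bs{w}$ over $\F_p$.
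\end{lemma}

This provides $\hat{\bs{w}}$, but not $\hat{\x}$, because $q$ is unknown when the certificate is written.
For $\hat{\x}$, imagine checking $\B\bs{v}=D\bs{b}$ by long multiplication in a large base.
The digits of $\bs{v}$ grow with the base, but the carries do not.
We store only the carries.

\begin{lemma}[Residues from carries]
    \label{lm:carries}
    Let $\B,\bs{b},\bs{v},D$ be as in~\eqref{eq:cramer}, and let $p\in\mathcal{P}$ not divide $D$.
    In polynomial time one can construct a table of $\Ot(S^{7/4})$ bits with which $\bs{v}\bmod q$ can be computed in time $\Ot(S^{7/4})$ for every $q\in\mathcal{P}$.
\end{lemma}
\begin{proof}
    Let $k\coloneqq\lceil S^{1/4}\rceil$, $\beta\coloneqq2^k$, and $K\coloneqq\lceil(S+1)/k\rceil$.
    Expand
    \begin{equation*}
        \bs{v}=\sum_{i=0}^{K-1}\beta^i\bs{v}^{(i)},\qquad D=\sum_{i=0}^{K-1}\beta^iD^{(i)},
    \end{equation*}
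    where the digits of an integer are those of its absolute value in base $\beta$, multiplied by its sign.
    For $0\le i\le K$, define the carry
    \begin{equation*}
        \bs{r}^{(i)}\coloneqq\beta^{-i}\sum_{j<i}\beta^j\big(\B\bs{v}^{(j)}-D^{(j)}\bs{b}\big).
    \end{equation*}
    It is integral because $\B\bs{v}-D\bs{b}=\bs{0}$ and the omitted terms are divisible by $\beta^i$.
    The truncated expansions are less than $\beta^i$ in absolute value.
    Therefore each coordinate of $\bs{r}^{(i)}$ is bounded by the $1$-norm of the corresponding row of $[\B\ \ \bs{b}]$, and $\bs{r}^{(i)}$ occupies $O(S)$ bits.
    The table consists of $D$, the carries, and the table of Lemma~\ref{lm:solver}.
    Its length is $O(KS)+\Ot(S^{3/2})=\Ot(S^{7/4})$.

    Given $q$, let $\rho_i\in[q]$ be the residue of $\beta^i$, and consider the integer vector
    \begin{equation*}
        \y\coloneqq\sum_{i=0}^{K-1}\rho_i\bs{v}^{(i)} .
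    \end{equation*}
    Then $\y\equiv\bs{v}\pmod q$ and $\|\y\|_\infty<Kq\beta$.
    By the definition of the carries, $\B\bs{v}^{(i)}=D^{(i)}\bs{b}+\beta\bs{r}^{(i+1)}-\bs{r}^{(i)}$.
    Hence
    \begin{equation*}
        \B\y=\bs{w}_0\coloneqq\Big(\sum_i\rho_iD^{(i)}\Big)\bs{b}+\beta\sum_i\rho_i\bs{r}^{(i+1)}-\sum_i\rho_i\bs{r}^{(i)} .
    \end{equation*}
    The vector $\bs{w}_0$ can be computed from the table in time $\Ot(KS+kS)$.

    Since the entries of $\y$ are short integers, a few steps of $p$-adic lifting~\cite{dixon} recover them.
    Let $\kappa=O(k+\log S)$ be the least integer with $p^\kappa>2Kq\beta$.
    For $0\le t<\kappa$, compute
    \begin{equation*}
        \y_t\coloneqq\B^{-1}\bs{w}_t\bmod p\ \in[p]^m,\qquad\bs{w}_{t+1}\coloneqq(\bs{w}_t-\B\y_t)/p .
    \end{equation*}
    Then $\B\sum_tp^t\y_t=\bs{w}_0-p^\kappa\bs{w}_\kappa$.
    As $\B$ is invertible modulo $p^\kappa$, we obtain $\sum_tp^t\y_t\equiv\y\pmod{p^\kappa}$.
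    The representatives of least absolute value therefore give $\y$ exactly.

    Every $\bs{w}_t$ has $\Ot(kS)$ bits, so by Lemma~\ref{lm:solver} one step takes time $\Ot(S^{3/2})$.
    The total time is $\Ot(KS+kS^{3/2})=\Ot(S^{7/4})$.
    \qed
\end{proof}

\begin{theorem}[Non-interactive verification]
    \label{thm:static}
    Sign claims, and all verdicts on rational LPs, have a randomized verifier with running time and certificate length $\Ot(S^{7/4})$.
    A certificate for a true claim can be constructed in polynomial time.
\end{theorem}
\begin{proof}
    For a sign claim, append the table of Lemma~\ref{lm:carries} to the certificate of Lemma~\ref{lm:complete}.
    The verifier draws $q$ and $\zeta$.
    It computes $\hat{\bs{w}}$ by Lemma~\ref{lm:solver} and, if $q\nmid g$, it computes $\hat{\x}=D^{-1}\bs{v}\bmod q$ by Lemma~\ref{lm:carries}.
    It rejects if either computation fails or exceeds its time bound.
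    Otherwise it applies the tests of Algorithm~\ref{alg:verifier}.

    With correct tables, the computed reply is that of Lemma~\ref{lm:complete}, so a true claim is always accepted.
    With arbitrary tables, the computation produces at most some reply, and Lemma~\ref{lm:sound} applies.
    Lemma~\ref{lm:signs} extends the result to verdicts; the basic solution it requires can be found in polynomial time by linear programming.
    \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We studied the cost of certifying an LP exactly, measured against the size of its sparse encoding.
Exact linear constraints of size $2^{\nu/2+o(\nu)}$ can carry out a search over $2^\nu$ assignments.
Consequently, exact solving needs essentially quadratic time under SETH.
Under NSETH, the same holds for every deterministic checker, even with a fixed optimality gap.
A checker that tolerates a small probability of error is not subject to this bound: it needs time $\Ot(S^{7/4})$ for a stored certificate, and $\Ot(S)$ when it can put one question to the solver.
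These are worst-case asymptotic results, and we have not implemented the verifiers.
The best exponent for non-interactive randomized verification, now known to lie between $1$ and $7/4$, remains open.

\begin{thebibliography}{99}

\bibitem{ahvw}
Abboud, A., Hansen, T.D., Vassilevska Williams, V., Williams, R.:
Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. In: STOC (2016)

\bibitem{qsoptex}
Applegate, D.L., Cook, W., Dash, S., Espinoza, D.G.:
Exact solutions to linear programming problems. Oper. Res. Lett. \textbf{35}(6), 693--699 (2007)

\bibitem{bafna}
Bafna, M., Vyas, N.:
Optimal fine-grained hardness of approximation of linear equations. In: ICALP (2021)

\bibitem{behrend}
Behrend, F.A.:
On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA \textbf{32}, 331--332 (1946)

\bibitem{nseth}
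Carmosino, M.L., Gao, J., Impagliazzo, R., Mihajlin, I., Paturi, R., Schneider, S.:
Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In: ITCS (2016)

\bibitem{source}
Casablanca, E., Sidaway, M., Soudjani, S., Zuliani, P.:
Verified linear programming via tolerance-aware precision boosting. arXiv:2609.11721 (2026)

\bibitem{vipr}
Cheung, K.K.H., Gleixner, A., Steffy, D.E.:
Verifying integer programming results. In: IPCO (2017)

\bibitem{dhiflaoui}
Dhiflaoui, M., et al.:
Certifying and repairing solutions to large LPs: how good are LP-solvers? In: SODA (2003)

\bibitem{dkz}
Ding, M., Kyng, R., Zhang, P.:
Two-commodity flow is as hard as linear programming. In: ICALP (2022)

\bibitem{dixon}
Dixon, J.D.:
Exact solution of linear equations using $p$-adic expansions. Numer. Math. \textbf{40}, 137--141 (1982)

\bibitem{dk}
Dumas, J.G., Kaltofen, E.:
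Essentially optimal interactive certificates in linear algebra. In: ISSAC (2014)

\bibitem{dkt}
Dumas, J.G., Kaltofen, E., Thom\'e, E.:
Interactive certificate for the verification of Wiedemann's Krylov sequence. arXiv:1507.01083 (2015)

\bibitem{dutertre}
Dutertre, B., de Moura, L.:
A fast linear-arithmetic solver for DPLL(T). In: CAV (2006)

\bibitem{eberly}
Eberly, W., Giesbrecht, M., Giorgi, P., Storjohann, A., Villard, G.:
Faster inversion and other black box matrix computations using efficient block projections. In: ISSAC (2007). arXiv:cs/0701188

\bibitem{eifler}
Eifler, L., Nicolas-Thouvenin, J., Gleixner, A.:
Combining precision boosting with LP iterative refinement for exact linear optimization. arXiv:2311.08037 (2023)

\bibitem{oracles}
Gleixner, A., Steffy, D.E.:
Linear programming using limited-precision oracles. Math. Program. \textbf{183}, 525--554 (2020)

\bibitem{gkr}
Goldwasser, S., Kalai, Y.T., Rothblum, G.N.:
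Delegating computation: interactive proofs for muggles. J. ACM \textbf{62}(4) (2015)

\bibitem{seth}
Impagliazzo, R., Paturi, R.:
On the complexity of $k$-SAT. J. Comput. Syst. Sci. \textbf{62}(2), 367--375 (2001)

\bibitem{kkm}
Kailath, T., Kung, S.Y., Morf, M.:
Displacement ranks of matrices and linear equations. J. Math. Anal. Appl. \textbf{68}(2), 395--407 (1979)

\bibitem{kns}
Kaltofen, E.L., Nehring, M., Saunders, B.D.:
Quadratic-time certificates in linear algebra. In: ISSAC (2011)

\bibitem{lvw}
Lincoln, A., Vassilevska Williams, V., Williams, R.:
Tight hardness for shortest cycles and paths in sparse graphs. In: SODA (2018)

\bibitem{micali}
Micali, S.:
Computationally sound proofs. SIAM J. Comput. \textbf{30}(4), 1253--1298 (2000)

\bibitem{neumaier}
Neumaier, A., Shcherbina, O.:
Safe bounds in linear and mixed-integer linear programming. Math. Program. \textbf{99}, 283--296 (2004)

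\bibitem{strassen}
Strassen, V.:
Relative bilinear complexity and matrix multiplication. J. Reine Angew. Math. \textbf{375/376}, 406--443 (1987)

\bibitem{vrana}
Vrana, P., Christandl, M.:
Entanglement distillation from Greenberger--Horne--Zeilinger shares. Commun. Math. Phys. \textbf{352}, 621--627 (2017)

\bibitem{wiedemann}
Wiedemann, D.H.:
Solving sparse linear equations over finite fields. IEEE Trans. Inf. Theory \textbf{32}(1), 54--62 (1986)

\bibitem{williams}
Williams, R.:
Strong ETH breaks with Merlin and Arthur: short non-interactive proofs of batch evaluation. In: CCC (2016)

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lm:solver}}
\label{app:proofs}

All computations in this appendix are over $\F_p$.
Let $d\coloneqq\lceil\sqrt S\,\rceil$, so that $p>2d^2+1$.
Extend $\B$ by an identity block to order $d^2$, and permute its rows so that all leading principal minors are nonzero.
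It suffices to solve systems with the resulting matrix $\bs{C}$, which has $O(S)$ nonzero entries.
We partition all matrices into blocks of order $d$.

\subsection{Choice of the Projections}

Consider a triple $(\bs{C},\bs{U},\bs{E})$ in which $\bs{C}$ and $\bs{E}$ have order $td$ and $\bs{U}$ is $td\times d$.
Call it \emph{regular} if
\begin{equation}
    \label{eq:pencil}
    (z\bs{E}-\bs{C})\y(z)+\bs{U}\bs{c}(z)=\bs{0},\qquad\deg\y\le t-2,\quad\deg\bs{c}\le t-1,
\end{equation}
has only the zero solution in polynomial vectors.
In terms of coefficients, this is a square linear system of order $t^2d$.
For $t=1$, regularity means that $\bs{U}$ is nonsingular.

For $t\ge2$, separate the first block from the others:
\begin{equation*}
    \bs{C}=\begin{bmatrix}\bs{C}_{11}&\bs{C}_{12}\\\bs{C}_{21}&\bs{C}_{22}\end{bmatrix},\qquad
    \bs{U}=\begin{bmatrix}\bs{U}_1\\\bs{U}_2\end{bmatrix},\qquad
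    \bs{E}=\begin{bmatrix}\alpha\I&\bs{0}\\\bs{0}&\bs{E}'\end{bmatrix}.
\end{equation*}
Assume that $\bs{C}_{11}$, $\bs{U}_1$, and $\bs{E}'$ are nonsingular, and define
\begin{equation}
    \label{eq:schur}
    \bs{C}'\coloneqq\bs{C}_{22}-\bs{C}_{21}\bs{C}_{11}^{-1}\bs{C}_{12},\qquad
    \bs{U}'\coloneqq\bs{U}_2-\bs{C}_{21}\bs{C}_{11}^{-1}\bs{U}_1 .
\end{equation}
We claim that if $(\bs{C}',\bs{U}',\bs{E}')$ is regular, then $(\bs{C},\bs{U},\bs{E})$ fails to be regular for fewer than $d^2$ values of $\alpha$.

The determinant of~\eqref{eq:pencil} is a polynomial in $\alpha$ of degree at most $d(t-1)$, which is less than $d^2$ for the values $t\le d$ that we use.
It therefore suffices to prove regularity at $\alpha=0$.
There the first block row reads $\bs{U}_1\bs{c}=\bs{C}_{11}\y_1+\bs{C}_{12}\y_2$, so $\deg\bs{c}\le t-2$.
Eliminating $\y_1$ gives
\begin{equation*}
    (z\bs{E}'-\bs{C}')\y_2+\bs{U}'\bs{c}=\bs{0}.
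\end{equation*}
The coefficient of $z^{t-1}$ shows that $\deg\y_2\le t-3$.
Regularity of the smaller triple gives $\y_2=\bs{0}$ and $\bs{c}=\bs{0}$, and then $\y_1=\bs{0}$.
This proves the claim.

Return to the given matrix $\bs{C}$, for which $t=d$.
Let $\bs{U}$ consist of the stacked blocks $\lambda_1\I,\dots,\lambda_d\I$.
After $j-1$ applications of~\eqref{eq:schur}, the leading block of the reduced $\bs{C}$ is nonsingular, by the condition on the leading minors.
The leading block of the reduced $\bs{U}$ is $\lambda_j\I$ plus a matrix that depends only on $\bs{C}$ and $\lambda_1,\dots,\lambda_{j-1}$.
Choose $\lambda_1,\dots,\lambda_d$ in turn so that these blocks are nonsingular; at most $d$ values are excluded each time.
Choose a matrix $\bs{V}$ of the same form for $\bs{C}^T$.

Let $\bs{E}$ be block diagonal with blocks $\alpha_1\I,\dots,\alpha_d\I$.
Set $\alpha_d=1$, and use the claim to choose nonzero $\alpha_{d-1},\dots,\alpha_1$ in turn, for $\bs{C}$ and $\bs{C}^T$ simultaneously.
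Fewer than $2d^2$ nonzero values are excluded each time.
In polynomial time, we obtain regular triples $(\bs{C},\bs{U},\bs{E})$ and $(\bs{C}^T,\bs{V},\bs{E})$ with $\bs{E}$ nonsingular.

\subsection{The Block Krylov Factorization}

Let $\bs{M}\coloneqq\bs{E}^{-1}\bs{C}$ and $\bs{W}\coloneqq\bs{E}^{-1}\bs{U}$, and define
\begin{equation*}
    \bs{R}\coloneqq\begin{bmatrix}\bs{W}&\bs{M}\bs{W}&\cdots&\bs{M}^{d-1}\bs{W}\end{bmatrix}.
\end{equation*}
Suppose that $\sum_{i<d}\bs{M}^i\bs{W}\bs{c}_i=\bs{0}$, and let $\bs{c}(z)\coloneqq\sum_i\bs{c}_iz^i$.
Then
\begin{equation*}
    \bs{W}\bs{c}(z)=\sum_{i<d}(z^i\I-\bs{M}^i)\bs{W}\bs{c}_i=(z\I-\bs{M})\y(z)
\end{equation*}
for some $\y$ of degree at most $d-2$.
Multiplying by $\bs{E}$ shows that $(-\y,\bs{c})$ solves~\eqref{eq:pencil}, so $\bs{c}=\bs{0}$.
Hence $\bs{R}$ is nonsingular.

Let $\bs{L}$ have the block rows $\bs{V}^T\bs{M}^{d-1-i}\bs{E}^{-1}$ for $i\in[d]$.
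Their transposes are $(\bs{E}^{-1}\bs{C}^T)^{d-1-i}\bs{E}^{-1}\bs{V}$, so the same argument for $\bs{C}^T$ shows that $\bs{L}$ is nonsingular.
The matrix $\bs{T}\coloneqq\bs{L}\bs{C}\bs{R}$ is block Toeplitz, with $(i,j)$ block $\bs{V}^T\bs{M}^{d+j-i}\bs{W}$, and
\begin{equation*}
    \bs{C}^{-1}=\bs{R}\,\bs{T}^{-1}\bs{L}.
\end{equation*}
The matrices $\bs{M}$, $\bs{W}$, and $\bs{V}$ have $O(S)$ nonzero entries.
Thus $\bs{L}$ can be applied to a vector by repeated multiplication, and $\bs{R}$ by Horner's rule, in $O(dS)$ field operations.

\subsection{Applying the Block Toeplitz Inverse}

We use the displacement argument of~\cite{kkm}.
Let $\bs{Z}_0$ shift the blocks of a vector down by one position, inserting zero, and let $\bs{Z}_1$ shift them down cyclically.
Then $\bs{Z}_0^d=\bs{0}$ and $\bs{Z}_1^d=\I$.
Since $\bs{T}$ is block Toeplitz, $\bs{Z}_0\bs{T}-\bs{T}\bs{Z}_1$ vanishes outside its first block row and last block column, and so has rank at most $2d$.
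Multiplying by $\bs{X}\coloneqq\bs{T}^{-1}$ on both sides gives
\begin{equation*}
    \bs{X}\bs{Z}_0-\bs{Z}_1\bs{X}=\bs{G}\bs{H}^T\qquad\text{for some }\bs{G},\bs{H}\in\F_p^{d^2\times2d}.
\end{equation*}
The following sum telescopes:
\begin{equation*}
    \sum_{i=0}^{d-1}\bs{Z}_1^i\,\bs{G}\bs{H}^T\bs{Z}_0^{d-1-i}=\bs{X}\bs{Z}_0^d-\bs{Z}_1^d\bs{X}=-\bs{X}.
\end{equation*}
To compute $\bs{X}\bs{w}$, first compute the $d$ vectors $\bs{a}_i\coloneqq\bs{H}^T\bs{Z}_0^{d-1-i}\bs{w}$, and then $-\sum_i\bs{Z}_1^i\bs{G}\bs{a}_i$.
The first step is a correlation of the blocks of $\bs{H}$ with those of $\bs{w}$.
The second is a cyclic convolution of the blocks of $\bs{G}$ with the $\bs{a}_i$.
Each consists of $2d^2$ products of scalar polynomials of degree less than $d$, and takes time $\Ot(d^3)$.

The table stores the row permutation, the scalars defining $\bs{U}$, $\bs{V}$, and $\bs{E}$, and the matrices $\bs{G}$ and $\bs{H}$.
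It can be constructed in polynomial time and has $\Ot(d^3)=\Ot(S^{3/2})$ bits.
With it, a solve takes time $\Ot(dS+d^3)=\Ot(S^{3/2})$.
\qed

\end{document}
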